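\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oP}{\overline{\mathbb{P}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{d_{\mathrm{H}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
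\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries How Many Coordinates Separate\\ Two Kernel Gaussian Embeddings?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santoro, Waghmare and Panaretos proved that distinct non-atomic distributions have mutually singular kernel Gaussian embeddings, so that one draw from each embedding decides whether the distributions are equal. We ask how many linear coordinates of these two draws must be read. For every universal kernel and every convex, totally bounded model, the answer is governed by the information radius $L$ of the model, which is of order $\log M$ for histograms on $M$ cells and of order $d$ for Gaussian mixtures with means in $[-1,1]^d$. Under a regularity condition that both examples satisfy, detecting a total variation distance $\eps$ takes $\Theta(L/\eps+1/\eps^2)$ adaptively chosen coordinates, and the best random projection of rank $N$ guarantees an expected relative entropy of $\Theta(N\eps^2/(1+L))$. In contrast, a test based on ordinary observations needs at least of order $e^{L/2}$ of them, and a projection on kernel principal axes needs as many dimensions. The embedded problem is thus exponentially easier than the original one, provided the coordinates are chosen at random, but it is not dimension-free.
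\end{abstract}

\section{Introduction}

It has been known since the beginnings of inference for stochastic processes that one realisation of a Gaussian process can settle a statistical question without error \cite{grenander}. Baxter \cite{baxter} showed how the quadratic variation of a single path reveals its scale, and Feldman \cite{feldman} and H\'ajek \cite{hajek} proved that two Gaussian measures which are not equivalent can always be told apart perfectly. Santoro, Waghmare and Panaretos \cite{swp} brought these ideas to kernel methods. To a distribution $\bbP$ they attach the Gaussian measure $\cN_\bbP$ whose mean and covariance are the kernel embeddings of $\bbP$, and they prove a \emph{separation of measure} theorem: distinct non-atomic distributions are sent to mutually singular Gaussians. They also show that the relative entropy between the two Gaussians, projected on $N$ principal axes, diverges with $N$. On this basis they argue that embedding simplifies the two-sample problem, above all in high dimension. Tests built on this idea are studied in \cite{sp}.

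A perfect decision, however, uses infinitely many coordinates of the Gaussian draws, and infinitely many ordinary observations would give a perfect decision too. Singularity alone therefore does not show that the embedded problem is the easier one. To compare the two, one has to count coordinates as one counts observations.

For observations the count is well understood. On a domain of $M$ points, detecting a total variation distance $\eps$ takes of order $M^{2/3}\eps^{-4/3}+M^{1/2}\eps^{-2}$ of them \cite{batu,cdvv}. Stronger forms of access reduce the cost. At fixed $\eps$, about $\log\log M$ conditional samples suffice \cite{crs,fjops}. The dependence on $M$ disappears if samples are supplemented by the probabilities of points \cite{cr}, and two queries suffice with an oracle that also returns exact probabilities of sets \cite{ckm}. A coordinate of an embedded draw is none of these. It supplies no sample from $\bbP$, the information in its variance comes with noise as large as the signal, and different coordinates are in general dependent. Adaptive measurements of Gaussian vectors have been studied for detecting a mean \cite{arias}, a correlated subset \cite{cls}, or a few anomalous variables \cite{cxl}. There the baseline law is known, whereas in the two-sample problem it is not. We know of no earlier count for the Gaussian embedding.

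This paper makes two contributions. We identify the quantity that controls the number of coordinates, with upper and lower bounds for every convex, totally bounded model (Theorems~\ref{thm:test} and~\ref{thm:entropy}); for standard models they agree up to constants (Corollary~\ref{cor:sharp}). We then locate the source of the gain. Adaptivity improves mainly the dependence on $\eps$ (Proposition~\ref{prop:nonadaptive}), while deterministic projections and ordinary observations both incur an exponentially larger cost (Proposition~\ref{prop:exponential}).

\section{Overview of the Contributions}

Let $\bbP$ and $\bbQ$ belong to a known model $\cC$, and let $Y\sim\cN_\bbP$ and $Z\sim\cN_\bbQ$ be independent. A tester chooses a function $f$ in the reproducing kernel Hilbert space, is told the coordinates $\langle Y,f\rangle$ and $\langle Z,f\rangle$, and repeats this $N$ times on the same two draws. One might expect the necessary $N$ to depend on the spectrum of the kernel, on the smoothness of the densities, or on the metric entropy of $\cC$. None of these enters our bounds. What enters is the least $L$ such that, up to a small exceptional mass, every member of $\cC$ has density at most $e^L$ with respect to one probability measure. At a fixed accuracy:
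\begin{center}
\emph{about $L$ coordinates of the embedded draws are necessary and sufficient,\\[0.4em]
whereas at least about $e^{L/2}$ ordinary observations are necessary.}
\end{center}

The upper bound rests on a simple device. Draw $n$ points from the reference measure and let $f$ be concentrated near them. The variance of $\langle Y,f\rangle$ is then a sum of $n$ values of the density of $\bbP$. If one value dominates the sum, comparing $|\langle Y,f\rangle|$ with $|\langle Z,f\rangle|$ compares the two densities at that point. A region where the density is about $r$ is found in this way when $n$ is about $r$. The tester does not know $r$, but there are only about $L$ dyadic scales to guess from.

The lower bound says that no strategy does better than this guessing. We build a random member of $\cC$ whose mass is spread evenly over all the scales, so that light components hide heavy ones. The difficulty is that the tester may correlate its coordinates and use earlier answers to amplify a weak signal. We use a martingale estimate to bound the effect of one added component on an arbitrary strategy, and the Poincar\'e inequality for Poisson processes to sum these effects.

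\section{Background and Preliminaries}

The letters $c,C$ denote positive absolute constants whose values may change from line to line.

\subsection*{Gaussian Embeddings}
As in \cite{swp}, $\cX$ is a locally compact Polish space and $k$ is a bounded universal kernel, meaning that its reproducing kernel Hilbert space $\cH$ is a dense subspace of $C_0(\cX)$. For a finite Borel measure $R$, put $\m_R=\int k_x\,dR(x)$ and $\bS_R=\int k_x\otimes k_x\,dR(x)$, where $k_x=k(x,\cdot)$. We fix $\iota\in\{0,1\}$ and write
\[
\cN_R=\cN(\iota\,\m_R,\bS_R),
\]
which covers both the centered and the uncentered embedding. If $Y\sim\cN_R$, then for $f,g\in\cH$,
\[
\E\langle Y,f\rangle=\iota\int f\,dR,\qquad \operatorname{Cov}(\langle Y,f\rangle,\langle Y,g\rangle)=\int fg\,dR .
\]

\subsection*{Distances Between Measures}
For probability measures we write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ for the total variation distance, $\rho(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ for the affinity, and $\Hel=(2-2\rho)^{1/2}$ for the Hellinger distance. Singularity means $\rho=0$. We use the standard inequalities
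\[
\tfrac12\Hel^2\le\TV\le\Hel,\qquad \Hel^2\le-2\log\rho\le\KL .
\]
The image of $\mu$ under a map $\Pi$ is denoted by $\Pi_\#\mu$.

\subsection*{Models and Their Information Radius}
A \emph{model} is a non-empty set $\cC$ of non-atomic Borel probability measures on $\cX$ that is totally bounded for $\TV$. For $0<\eta<1$, its \emph{information radius} $L_\eta$ is the infimum of all $L\ge0$ for which some probability measure $\Gamma$ satisfies
\begin{equation}\label{eq:radius}
\bbP(A)\le e^L\,\Gamma(A)+\eta\qquad\text{for all $\bbP\in\cC$ and all Borel sets $A$.}
\end{equation}
This is a version of the smooth max-information of one-shot information theory \cite{cbr}. It is finite, since one may take for $\Gamma$ the average of an $\eta$-net, but it is typically far smaller than the metric entropy. If $L_\eta=0$, then $\cC$ has diameter at most $2\eta$. Our lower bounds involve the slightly smaller quantity
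\[
\Lambda_\eta=\big(L_\eta-\log(1/\eta)\big)_+ ,
\]
and hold under the assumption that
\begin{equation}\label{eq:assumption}
\cC\text{ is convex},\qquad L_\eta>0,\qquad \eps\le\eta/2000 .
\end{equation}

\subsection*{Tests That Read Coordinates}
Let $Y\sim\cN_\bbP$ and $Z\sim\cN_\bbQ$ be independent. At each step $t=1,\dots,N$, an \emph{$N$-coordinate test} selects $f_t\in\cH$, as a measurable function of the earlier answers and an independent random seed, and receives the answer $(\langle Y,f_t\rangle,\langle Z,f_t\rangle)$. It then accepts or rejects. The test is \emph{non-adaptive} if the $f_t$ depend only on the seed. A test of any kind has \emph{accuracy $\eps$} on $\cC$ if, for all $\bbP,\bbQ\in\cC$, it rejects with probability at most $1/3$ when $\bbP=\bbQ$, and with probability at least $2/3$ when $\TV(\bbP,\bbQ)\ge\eps$. We write $N^*(\cC,\eps)$ for the least $N$ such that some $N$-coordinate test has accuracy $\eps$.

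\section{Separation in Finitely Many Coordinates}

Our first result bounds the cost of the embedded two-sample problem. The constants do not depend on the space, the kernel or the model.

\begin{theorem}\label{thm:test}
Let $\cC$ be a model and $0<\eps\le1$.
\begin{itemize}
\item[(i)] We have
\[
N^*(\cC,\eps)\le C\left(\frac{L_{\eps/4}}{\eps}+\frac1{\eps^2}\right).
\]
\item[(ii)] For every $\eta$ such that \eqref{eq:assumption} holds,
\[
N^*(\cC,\eps)\ge c\left(\frac{\eta\,\Lambda_\eta}{\eps}+\frac{\eta^2}{\eps^2}\right).
\]
\end{itemize}
\end{theorem}

The lower bound applies to each convex model individually. Taking $\eta=2000\eps$ shows, for instance, that along a sequence of convex models $N^*$ stays bounded for every $\eps$ if and only if $L_\eta$ stays bounded for every $\eta$.

The second result gives a rate for the divergence of the projected relative entropy. By a \emph{random projection} we mean a random orthogonal projection of $\cH$ whose law does not depend on the pair $(\bbP,\bbQ)$. Define
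\[
K_N(\cC,\eps)=\sup_{\Pi}\ \inf_{\substack{\bbP,\bbQ\in\cC\\ \TV(\bbP,\bbQ)\ge\eps}}\ \E\,\KL(\Pi_\#\cN_\bbQ\,\|\,\Pi_\#\cN_\bbP),
\]
where the supremum is over random projections of rank at most $N$.

\begin{theorem}\label{thm:entropy}
Let $\cC$ be a model, $0<\eps\le1$ and $N\ge1$.
\begin{itemize}
\item[(i)] There is a random projection $\Pi$ of rank at most $N$ such that, for all $\bbP,\bbQ\in\cC$ with $\TV(\bbP,\bbQ)\ge\eps$,
\[
\E\,\rho(\Pi_\#\cN_\bbP,\Pi_\#\cN_\bbQ)\le\exp\left(-\frac{cN\eps^2}{1+L_{\eps/4}}\right).
\]
Consequently $K_N(\cC,\eps)\ge cN\eps^2/(1+L_{\eps/4})$.
\item[(ii)] For every $\eta$ such that \eqref{eq:assumption} holds,
\[
K_N(\cC,\eps)\le\frac{CN\eps^2}{\eta^2(1+\Lambda_\eta)} .
\]
\end{itemize}
\end{theorem}

Applying (i) to $\cC=\{\bbP,\bbQ\}$ and letting $N\to\infty$ recovers the separation theorem of \cite{swp}, without the Feldman--H\'ajek criterion. When the radius is not very sensitive to the exceptional mass $\eta$, the upper and lower bounds meet.

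\begin{corollary}\label{cor:sharp}
Let $\cC$ be a convex model with $L:=L_{1/4}>0$. If $0<\eps\le1/8000$ and $L_{\eps/4}\le A(1+L)$, then
\[
N^*(\cC,\eps)\asymp\frac L\eps+\frac1{\eps^2}\qquad\text{and}\qquad K_N(\cC,\eps)\asymp\frac{N\eps^2}{1+L},
\]
with constants depending only on $A$.
\end{corollary}

\begin{remark}
Total boundedness does not enter the bounds, but it cannot be dropped. The densities $1+\frac12\cos(2\pi nx)$ on $[0,1]$ are uniformly bounded and stay at a fixed distance from the uniform density. Yet the law of the answers to any $N$-coordinate test converges, as $n\to\infty$, to its law in the uniform case. This follows from \eqref{eq:density} below and the Riemann--Lebesgue and Scheff\'e lemmas.
\end{remark}

\section{The Roles of Adaptivity vs Randomisation}

The test behind Theorem~\ref{thm:test} is both adaptive and randomised. We now remove each feature in turn. Without adaptivity the dependence on the radius remains linear, up to a logarithm, but the radius and $\eps^{-2}$ now multiply.

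\begin{proposition}\label{prop:nonadaptive}
For every model and $0<\eps\le1$, some non-adaptive test of accuracy $\eps$ reads at most $C(1+L_{\eps/4})\log(2+L_{\eps/4})/\eps^2$ coordinates. Under \eqref{eq:assumption}, every such test reads at least $c\eta^2(1+\Lambda_\eta)/\eps^2$.
\end{proposition}

A projection that is not random does exponentially worse, even if it is chosen with full knowledge of $\bbP$. So does every test based on ordinary observations.

\begin{proposition}\label{prop:exponential}
Assume \eqref{eq:assumption}.
\begin{itemize}
\item[(i)] Let $1\le N<\frac14e^{\Lambda_\eta/2}$, and assign to each $\bbP\in\cC$ a projection $\Pi^\bbP$ of rank at most $N$. Then there are mutually absolutely continuous $\bbP,\bbQ\in\cC$ with $\TV(\bbP,\bbQ)\ge\eps$ and $\Pi^\bbP_\#\cN_\bbP=\Pi^\bbP_\#\cN_\bbQ$.
\item[(ii)] A test of accuracy $\eps$ based on $n$ independent observations from each of $\bbP$ and $\bbQ$ has $n\ge ce^{\Lambda_\eta/2}$.
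\end{itemize}
\end{proposition}

Part (i) applies to the projection on the leading eigenvectors of $\bS_\bbP$ used in \cite{swp}. The relative entropy along these axes does diverge, but it can equal zero for exponentially many values of $N$ before it starts to grow.

\section{Discussion}

Three examples show the range of Corollary~\ref{cor:sharp}. Each is a convex model for which $A$ is an absolute constant.

\emph{Histograms.} Let $\cC$ consist of the densities on $[0,1]$ that are constant on each of $M\ge2$ equal cells. Lebesgue measure gives $L_\eta\le\log M$. Every $\Gamma$ gives mass at most $1/M$ to some cell, so $L_{1/4}\ge\log(3M/4)$. Hence
\[
N^*(\cC,\eps)\asymp\frac{\log M}{\eps}+\frac1{\eps^2},
\]
to be compared with $M^{2/3}\eps^{-4/3}+M^{1/2}\eps^{-2}$ observations.

\emph{Gaussian mixtures.} Let $\cC$ consist of all mixtures of $\cN(\theta,\bI_d)$ with $\theta\in[-1,1]^d$. The pointwise supremum of the densities has integral $(1+\sqrt{2/\pi})^d$, so $L_\eta\le d\log2$. The diameter exceeds $1/2$, so $L_{1/4}>0$. For $\theta\in\{-1,1\}^d$, let $A_\theta$ be the set of points that agree in sign with $\theta$ in at least $3d/4$ places. Its mass under $\cN(\theta,\bI_d)$ tends to one with $d$, while for any $\Gamma$ the average of $\Gamma(A_\theta)$ over $\theta$ is at most $e^{-d/8}$, by Hoeffding's inequality. Thus $L_{1/4}\ge d/8-\log2$ for large $d$, and
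\[
N^*(\cC,\eps)\asymp\frac d\eps+\frac1{\eps^2},\qquad K_N(\cC,\eps)\asymp\frac{N\eps^2}{d}.
\]
The number of observations, or of principal axes, must grow exponentially in $d$.

\emph{Bounded densities.} Let $\cC$ consist of the densities on $[0,1]^d$ that are bounded by $2$ and $\beta$-Lipschitz, where $\beta\ge2\pi$. Then $L_\eta\le\log2$, and the pair $1\pm\cos(2\pi x_1)$ shows that $L_{1/4}>0$. So $N^*(\cC,\eps)\asymp\eps^{-2}$, whatever the values of $d$ and $\beta$.

These results concern draws from the population embeddings, which are the objects of the separation theorem. They do not promise a cheaper test from data; Proposition~\ref{prop:exponential}(ii) limits every such test. We also count only coordinates, and not the work of constructing the functions $f_t$. Two gaps remain: the logarithm in Proposition~\ref{prop:nonadaptive}, and the exact dependence on $\eps$ for models in which $L_{\eps/4}$ is much larger than $L_{1/4}$.

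\section{Proofs of Main Results}

\subsection*{Upper Bounds}

We first show that one draw contains many almost independent variables attached to each cell of a partition. This is the principle behind quadratic variation arguments such as \cite{baxter}, and it is where non-atomicity and universality are needed.

\begin{lemma}\label{lem:copies}
Let $A_1,\dots,A_M$ be a Borel partition of $\cX$, let $\gamma_1,\dots,\gamma_M,\delta>0$, and let $N\ge1$. There are $h_{it}\in\cH$, for $i\le M$ and $t\le N$, with the following property. For every $\bbP\in\cC$, if $Y\sim\cN_\bbP$ and the $G_{it}$ are standard normal, all independent, then the law of the array $(\langle Y,h_{it}\rangle+\sqrt{\gamma_i}\,G_{it})_{i,t}$ is within $\delta$ in total variation of $\bigotimes_{i,t}\cN(0,\bbP(A_i)+\gamma_i)$.
\end{lemma}

\begin{proof}
Let $\bbP_1,\dots,\bbP_m\in\cC$ be a $\zeta$-net. By Lyapunov's convexity theorem \cite[Theorem 5.5]{rudin}, any Borel set splits into two parts that have equal mass under each $\bbP_l$. Iterating gives Borel functions $\sigma_1,\dots,\sigma_N:\cX\to\{-1,1\}$ such that each sign pattern has $\bbP_l$-mass $2^{-N}\bbP_l(A_i)$ within $A_i$. Under $\bbP_l$, the functions $\one_{A_i}\sigma_t$ have mean zero, are orthogonal, and have squared norms $\bbP_l(A_i)$.

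Compactly supported continuous functions are dense in $L^1(\sum_l\bbP_l)$. By truncation and universality, there are therefore $h_{it}\in\cH$ with $\|h_{it}\|_\infty\le2$ and within $\zeta$ of $\one_{A_i}\sigma_t$ in that space. For every $\bbP\in\cC$, each entry of the mean and covariance of the array is then within $C\zeta$ of its target value. The target covariances lie in a compact set of positive definite matrices, and a nondegenerate Gaussian law depends continuously on its parameters in total variation. It remains to take $\zeta$ small.
\end{proof}

We apply the lemma as follows. Take an $\eps/8$-net of $\cC$, choose for each pair in the net a set attaining their distance, and let $A_1,\dots,A_M$ be the partition that these sets generate. Write $p_i=\bbP(A_i)$ and $q_i=\bbQ(A_i)$. If $\TV(\bbP,\bbQ)\ge\eps$, then $\frac12\sum_i|p_i-q_i|\ge\eps/2$. Choose $\Gamma$ satisfying \eqref{eq:radius} with $\eta=\eps/4$ and $L=L_{\eps/4}+1$, and put
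\[
\gamma_i=\tfrac12\big(\Gamma(A_i)+1/M\big),\qquad r_*=2e^{L},\qquad J=1+\lceil\log_2r_*\rceil\le C(1+L_{\eps/4}).
\]
Then $\sum_i(p_i-r_*\gamma_i)_+\le\eps/4$, and likewise for $q$.

Call a vector $g\in[0,\infty)^M$ a \emph{probe}. To \emph{read} $g$ at step $t$, query $f_t=\sum_i\sqrt{g_i}\,h_{it}$ and add the noise $\sum_i\sqrt{g_i\gamma_i}\,G_{it}$, using independent noise for the two draws. Readings are functions of the two arrays in Lemma~\ref{lem:copies}. At a total cost of $2\delta$ in total variation, we may therefore work in the \emph{ideal experiment}, where, given the past, a reading returns independent variables
\[
y\sim\cN\big(0,g\cdot(p+\gamma)\big),\qquad z\sim\cN\big(0,g\cdot(q+\gamma)\big).
\]

A \emph{random probe} is formed by drawing $n$ uniformly from $\cD=\{1,2,4,\dots,2^{J-1}\}$, drawing $I_1,\dots,I_n$ independently from $\gamma$, and setting $g=\sum_{j\le n}e_{I_j}/\gamma_{I_j}$, where $(e_i)$ is the standard basis. Subsampling at geometric scales is a familiar tool in sketching \cite{iw} and in conditional sampling \cite{fjops}. Put
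\[
r_i=\frac{p_i+q_i+2\gamma_i}{4\gamma_i},\qquad d_i=\frac{p_i-q_i}{4\gamma_i},\qquad
w_j=\frac{r_{I_j}}{\sum_{l}r_{I_l}},\qquad U=\frac{\sum_jd_{I_j}}{\sum_jr_{I_j}} .
\]
Thus $U$ is the difference of the two variances in a reading divided by their sum, and $w_j$ is the share of the $j$th term in that sum. Let $D$ be the event that $\max_jw_j\ge3/4$.

\begin{lemma}\label{lem:probe}
For all $\bbP,\bbQ\in\cC$, we have $\E\sum_jw_j^2\le8/J$ and $1/J\le\Pr(D)\le15/J$. If $\TV(\bbP,\bbQ)\ge\eps$, then also $\E[|U|\one_D]\ge c\eps/J$.
\end{lemma}

\begin{proof}
Let $I\sim\gamma$. Then $\E r_I=1$, $r_i\ge1/2$ and $|d_i|\le r_i$. Since $w_j\le\min(1,2r_{I_j}/n)$, summing two geometric series gives
\[
\E\sum_jw_j^2\le\frac1J\,\E\sum_{n\in\cD}\min\Big(n,\frac{4r_I^2}{n}\Big)\le\frac{8\,\E r_I}{J}=\frac8J .
\]
Markov's inequality gives the upper bound on $\Pr(D)$. The lower bound holds because $D$ occurs when $n=1$.

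Now let $\TV(\bbP,\bbQ)\ge\eps$. Then $\Delta:=\E|d_I|\ge\eps/4$, while $\E(r_I-r_*)_+\le\eps/8$. Hence
\begin{equation}\label{eq:truncated}
\E\big[|d_I|\min(1,r_*/r_I)\big]\ge\Delta-\E(r_I-r_*)_+\ge\Delta/2 .
\end{equation}
Let $K=96$ and $\cD_i=\{n\in\cD:K(n-1)\le r_i\}$. Condition on $I_1=i$ and on a value $n\in\cD_i$. The event $w_1\ge3/4$ says that $\sum_{j\ge2}r_{I_j}\le r_i/3$, so it has probability at least $1/2$ by Markov's inequality. On this event, $|U|\ge\frac3{4r_i}(|d_i|-\sum_{j\ge2}|d_{I_j}|)$. The events $\{w_j\ge3/4\}$ are disjoint and the indices are exchangeable, so
\[
J\,\E[|U|\one_D]\ge\sum_i\gamma_i\sum_{n\in\cD_i}\frac{3n}{4r_i}\Big(\frac{|d_i|}2-(n-1)\Delta\Big).
\]
The largest $n\in\cD_i$ either equals $2^{J-1}\ge r_*$ or satisfies $K(2n-1)>r_i$. Every $n\in\cD_i$ other than $1$ is at most $2r_i/K$. Therefore
\[
\sum_{n\in\cD_i}n\ge\frac{\min(r_i,r_*)}{2K},\qquad\sum_{n\in\cD_i}n(n-1)\le\frac{6r_i^2}{K^2}.
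\]
With \eqref{eq:truncated}, this gives $J\,\E[|U|\one_D]\ge\frac34\Delta\big(\frac1{8K}-\frac6{K^2}\big)=\Delta/2048$.
\end{proof}

Readings can be turned into coin tosses. If $y,z$ are independent centered normal variables with variances $a,b$, not both zero, then $y-z$ and $y+z$ have correlation $(a-b)/(a+b)$. Sheppard's formula gives
\begin{equation}\label{eq:sheppard}
\E\sign(|y|-|z|)=\frac2\pi\arcsin\frac{a-b}{a+b}.
\end{equation}
A probe thus provides a coin of mean $\frac2\pi\arcsin U$, which is fair when $\bbP=\bbQ$. The next lemma is a form of Levin's work investment strategy; see \cite[Chapter 8]{goldreich}.

\begin{lemma}\label{lem:coins}
Suppose that coins are available whose means are independent copies of a random variable $\beta\in[-1,1]$, and whose tosses are conditionally independent signs. Let $0<\alpha\le1$ and $K\ge1$. There is a test using at most $CK/\alpha$ coins and $CK\log(2K)/\alpha^2$ tosses, all scheduled in advance, which rejects with probability at most $1/10$ if $\beta=0$ almost surely, and with probability at least $9/10$ if $\E[|\beta|\mid E]\ge\alpha$ for some event $E$ with $\Pr(E)\ge1/K$.
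\end{lemma}

\begin{proof}
Let $m=\lceil\log_2(2/\alpha)\rceil$ and $b_j=\max(2^{-j/2},2^{-(m-j)/2})$, so that $\sum_{j=1}^mb_j\le6$. At each level $j\le m$, take
\[
n_j=\lceil24K2^{m-j}/b_j\rceil\le25K\min\big(2^{m-j/2},2^{3(m-j)/2}\big)
\]
coins, and toss each $t_j=\lceil8\cdot4^j\log(10^4K4^{m-j})\rceil$ times. Reject if, at some level $j$, some coin has an empirical mean of modulus at least $2^{-j-1}$. The first bound on $n_j$ gives the stated number of coins, and the second the stated number of tosses.

By Hoeffding's inequality, the probability that some empirical mean at some level $j$ is off by $2^{-j-1}$ or more is at most $\sum_j2n_j\exp(-t_j4^{-j}/8)\le0.02$. This settles the case $\beta=0$. In the other case,
\[
\alpha\le2^{-m}+\sum_{j=1}^m2^{-j}\Pr(|\beta|\ge2^{-j}\mid E),
\]
so $\Pr(|\beta|\ge2^{-j})\ge2^{j-m}b_j/(6K)$ for some $j$. That level contains a coin with $|\beta|\ge2^{-j}$ except with probability $e^{-4}$. The test then rejects with probability at least $0.98-e^{-4}$.
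\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(i)]
We work in the ideal experiment, with $\delta=1/100$.

\textbf{Step 1.} We screen a random probe for a dominant term. Give its $n$ terms independent fair signs $\sigma_j$, and let $g^+$ and $g^-$ be the sums of the terms with each sign. Reading both yields $(y^+,z^+)$ and $(y^-,z^-)$. By \eqref{eq:sheppard}, the toss $\sign(|y^++z^+|-|y^-+z^-|)$ has mean $\frac2\pi\arcsin V$, where $V=\sum_j\sigma_jw_j$. Repeat this toss, with the same signs. Discard the probe as soon as the sum of the first $t$ tosses is below $t/6$, and keep it if it survives $t_0=\lceil288\log J\rceil$ tosses.

By Lemma~\ref{lem:probe}, $\E V^2\le8/J$, so $\Pr(V>1/12)\le C/J$. If $V\le1/12$, the mean of a toss is at most $1/12$, and by Hoeffding's inequality the probe survives $t$ tosses with probability at most $e^{-t/288}$. Hence a probe is kept with probability at most $C/J$, and the expected number of tosses is at most $\sum_{t\ge0}e^{-t/288}+Ct_0/J\le C$.

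Now fix a probe for which $D$ occurs. With probability $1/2$ its dominant term gets a positive sign. Then $V\ge1/2$ and the mean of a toss is at least $1/3$. A walk with steps $\pm1$ of mean $1/3$ has positive probability of never going below the line $t/6$. The probe is therefore kept with probability at least $c$. By Lemma~\ref{lem:probe}, we conclude that
\[
\frac cJ\le\Pr(\text{kept})\le\frac CJ,\qquad\text{and}\qquad\E[|U|\mid\text{kept}]\ge c\eps\quad\text{if }\TV(\bbP,\bbQ)\ge\eps .
\]

\textbf{Step 2.} By Wald's identity, one kept probe costs at most $CJ$ readings on average, for every pair $\bbP,\bbQ$. Kept probes are independent and identically distributed, and fresh readings turn them into coins of mean $\frac2\pi\arcsin U$. Apply Lemma~\ref{lem:coins} with $K=1$ and $\alpha=c\eps$. The expected number of readings is at most $C(J/\eps+1/\eps^2)$. Let $N$ be ten times this bound, rounded up, and stop and accept if more than $N$ readings are called for. The error probability in the actual experiment is at most $1/10+1/10+2\delta<1/3$.
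\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(i)]
Take $N$ independent random probes, and let $\Pi$ project on the span of the corresponding functions $f_1,\dots,f_N$. Given the probes, the readings of a draw are a randomised function of its projection, and applying such a function can only increase the affinity. In the ideal experiment, the laws of $y$ and $z$ at step $t$ have affinity $(1-U_t^2)^{1/4}\le1-U_t^2/4$. Moving one measure by $\delta$ in total variation changes an affinity by at most $\sqrt{2\delta}$. Hence
\[
\E\,\rho(\Pi_\#\cN_\bbP,\Pi_\#\cN_\bbQ)\le(1-\E U^2/4)^N+2\sqrt{2\delta}.
\]
By Lemma~\ref{lem:probe}, $\E U^2\ge(\E[|U|\one_D])^2/\Pr(D)\ge c\eps^2/J$. Choosing $\delta$ small in terms of $N,\eps,J$ proves the first claim. The second follows from $\KL\ge-2\log\rho$ and Jensen's inequality.
\end{proof}

\subsection*{Lower Bounds}

From now on $\cC$ is convex and $L_\eta>0$. Then $\cC$ contains two measures $\bbP',\bbP''$ at distance more than $\eta$, since otherwise any $\Gamma\in\cC$ would satisfy \eqref{eq:radius} with $L=0$. For $\eps\le\eta/4$, the pair
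\begin{equation}\label{eq:twopoint}
\bbP=\tfrac12(\bbP'+\bbP''),\qquad\bbQ=\bbP+\tfrac\eps\eta(\bbP'-\bbP'')
\end{equation}
lies in $\cC$, and satisfies $\TV(\bbP,\bbQ)\ge\eps$ and $|d\bbQ/d\bbP-1|\le2\eps/\eta$. It accounts for the terms that do not involve the radius. For the others we need a dual description of $L_\eta$.

\begin{lemma}\label{lem:dual}
Let $0\le L<L_\eta$. There are $\bbP_1,\dots,\bbP_m\in\cC$, positive weights $\pi_i$ summing to one, and Borel sets $B_i$ such that, with $\oP=\sum_i\pi_i\bbP_i$ and $a_i=\bbP_i(B_i)$,
\[
\oP(B_i)\le e^{-L}a_i\quad\text{for all }i,\qquad a:=\sum_i\pi_ia_i\ge\eta/2 .
\]
\end{lemma}

\begin{proof}
Let $(\bbP_i)$ be an $\eta/2$-net of $\cC$. For probability vectors $\pi,\pi'$, put
\[
\Psi(\pi,\pi')=\sum_i\pi_i\sup_A\Big(\bbP_i(A)-e^L\sum_j\pi_j'\bbP_j(A)\Big).
\]
This function is continuous, linear in $\pi$ and convex in $\pi'$. As \eqref{eq:radius} fails for every $\Gamma$, we have $\max_\pi\Psi(\pi,\pi')\ge\eta/2$ for every $\pi'$. The minimax theorem gives one $\pi$ with $\Psi(\pi,\pi')\ge\eta/2$ for all $\pi'$, and in particular for $\pi'=\pi$. Discard the indices of zero weight, and let $B_i$ attain the $i$th supremum, which is non-negative.
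\end{proof}

With this notation, let $0<\eps_0\le\eta/128$ and suppose that $\lambda:=L-\log(1/\eps_0)\ge80$. Let $\Xi$ be a Poisson process on $[e^{-L},\eps_0]\times\{1,\dots,m\}$ with intensity
\[
\kappa\,\frac{ds}{s^2}\otimes\pi,\qquad\text{where}\quad\kappa=\frac{8\eps_0}{a\lambda}\le\frac{16\eps_0}{\eta\lambda}.
\]
Writing $|R|$ for the total mass of $R$, define
\[
R_\Xi=\oP+\sum_{(s,i)\in\Xi}s\,\bbP_i,\qquad\bbP_\Xi=R_\Xi/|R_\Xi| .
\]
The sum is finite, so $\bbP_\Xi\in\cC$. Let $\Xi'$ be an independent copy of $\Xi$.

\begin{lemma}\label{lem:far}
We have $\Pr(|R_\Xi|>2)\le1/8$. With probability at least $3/4$, both $|R_\Xi|\le2$ and $\TV(\bbP_\Xi,\bbP_{\Xi'})\ge\eps_0$.
\end{lemma}

\begin{proof}
The first claim follows from $\E(|R_\Xi|-1)=\kappa\lambda\le1/8$. Let $B$ be the union of the $B_i$ over $(s,i)\in\Xi$. Then $R_\Xi(B)\ge\sum_{(s,i)\in\Xi}sa_i$. This sum has mean $\kappa\lambda a=8\eps_0$ and variance at most $\kappa\eps_0a=8\eps_0^2/\lambda$, so it is at least $4\eps_0$ except with probability $1/(2\lambda)$. On the other hand, $\E R_{\Xi'}=(1+\kappa\lambda)\oP$, and so by independence
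\[
\E\,\bbP_{\Xi'}(B)\le\tfrac98\,\E\,\oP(B)\le\tfrac98\,\kappa e^L\sum_i\pi_i\oP(B_i)\le\tfrac98\,\kappa a=9\eps_0/\lambda .
\]
Except with probability $1/8+1/(2\lambda)+9/\lambda\le1/4$, we thus have $|R_\Xi|\le2$, $\bbP_\Xi(B)\ge2\eps_0$ and $\bbP_{\Xi'}(B)\le\eps_0$.
\end{proof}

We turn to the law of the answers. Fix a non-atomic probability measure $\oP$, either the one above or the first measure in \eqref{eq:twopoint}. Let $\cK$ be the set of measures whose density with respect to $\oP$ is bounded and bounded away from zero. Fix also an $N$-coordinate test and a value of its seed.

We may assume that $f_1,\dots,f_N$ are always linearly independent in $L^2(\oP)$. Indeed, for measures in $\cK$ the answer to a redundant query is already known, and that query can be replaced by the first non-redundant element of a fixed dense sequence in $\cH$. Such an element exists because $\cH$ is dense in the infinite-dimensional space $L^2(\oP)$.

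For $R,R'\in\cK$, let $\cT_{R,R'}$ be the law of the answers $(y,z)\in\bbR^N\times\bbR^N$ when $Y\sim\cN_R$ and $Z\sim\cN_{R'}$, and put $\cT_R=\cT_{R,R}$. Each query is determined by the earlier answers. By induction on $t$, the conditional law of $(Y,Z)$ given the first $t$ answers is therefore the same as if those queries had been fixed in advance. It follows that $\cT_{R,R'}$ has density
\begin{equation}\label{eq:density}
\varphi_R(y;f)\,\varphi_{R'}(z;f).
\end{equation}
Here $f=(f_1,\dots,f_N)$ is the list of queries determined by $(y,z)$, and $\varphi_R(\cdot\,;f)$ is the Gaussian density with mean $\iota\int f\,dR$ and covariance $\int ff^\top dR$. Applying $\varphi_R+\varphi_{R'}\ge2\sqrt{\varphi_R\varphi_{R'}}$ to the first factor gives
\[
\rho(\cT_{R,R},\cT_{R,R'})+\rho(\cT_{R',R},\cT_{R',R'})\ge2\rho(\cT_R,\cT_{R'}),
\]
and hence
\begin{equation}\label{eq:pythagoras}
\Hel^2(\cT_{R,R},\cT_{R,R'})\le2\Hel^2(\cT_R,\cT_{R'}).
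\end{equation}
This is the Pythagorean inequality for communication protocols of \cite{bjks}.

In the next two lemmas $\bbP\in\cK$ is a probability measure and expectations are under $\cT_\bbP$. We apply Gram--Schmidt to the queries in $L^2(\bbP)$ and again call the results $f_t$. This recodes the answers bijectively, step by step. Under $\cT_\bbP$, the centered answers
\[
\xi_t=\langle Y,f_t\rangle-\iota\int f_t\,d\bbP,\qquad\xi_t'=\langle Z,f_t\rangle-\iota\int f_t\,d\bbP
\]
are independent standard normal variables, and $f_t$ is determined by the answers before step $t$. So
\[
F_t=\iota\one+\sum_{u\le t}\xi_uf_u\qquad\text{and}\qquad F_t'=\iota\one+\sum_{u\le t}\xi_u'f_u
\]
are function-valued martingales, where $\one$ is the constant function.

\begin{lemma}\label{lem:bounded}
If $dR=(1+h)\,d\bbP$ with $|h|\le\theta\le1/2$, then $\KL(\cT_\bbP\,\|\,\cT_R)\le2\theta^2(N+1)$.
\end{lemma}

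\begin{proof}
Let $\bA_{tu}=\int f_tf_uh\,d\bbP$ and $b_t=\iota\int f_th\,d\bbP$, and put $v=\bA\xi+b$. The operator norm of $\bA$ is at most $1/2$. Since $v_t=\int f_tF_Nh\,d\bbP$, Bessel's inequality gives
\[
\E|v|^2\le\theta^2\,\E\|F_N\|^2_{L^2(\bbP)}\le\theta^2(N+1).
\]
Using $\xi-b=(\bI+\bA)\xi-v$, the first factor in \eqref{eq:density} satisfies
\begin{align*}
2\log\frac{\varphi_\bbP}{\varphi_R}
&=\log\det(\bI+\bA)+(\xi-b)^\top(\bI+\bA)^{-1}(\xi-b)-|\xi|^2\\
&\le\big(\trace\bA-\xi^\top\bA\xi-2b^\top\xi\big)+2|v|^2 .
\end{align*}
The bracket is the sum over $t$ of the martingale differences $\bA_{tt}(1-\xi_t^2)-2\xi_t(b_t+\sum_{u<t}\bA_{tu}\xi_u)$, so it has mean zero. The second factor is treated in the same way.
\end{proof}

The following estimate is the main step. It bounds the effect of adding a component $s\bbP'$, summed over all its possible sizes, by the total energy that the queries spend on $\bbP'$.

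\begin{lemma}\label{lem:spike}
Let $\bbP'$ be a probability measure with bounded density with respect to $\bbP$, and let $\ell=\sum_{t\le N}\int f_t^2\,d\bbP'$. Then
\[
\int_0^\infty\Hel^2(\cT_\bbP,\cT_{\bbP+s\bbP'})\,\frac{ds}{s^2}\le C(1+\E\ell).
\]
\end{lemma}

\begin{proof}
Norms and inner products in this proof are those of $L^2(\bbP')$.

\textbf{Step 1.} Fix $s$ and $t$, and define $\bK:\bbR^{t-1}\to L^2(\bbP')$ by $\bK x=\sum_{u<t}x_uf_u$. For fixed queries and the measure $\bbP+s\bbP'$, the variables $\xi_u$ have means $s\iota\langle f_u,\one\rangle$ and covariances $\delta_{uu'}+s\langle f_u,f_{u'}\rangle$. Given the past, $\xi_t$ is therefore $\cN(\mu_t,1+v_t)$, with $0\le v_t\le s\|f_t\|^2$ and
\begin{align*}
\mu_t&=s\iota\langle f_t,\one\rangle+s\big\langle f_t,\bK(\bI+s\bK^*\bK)^{-1}(\xi_{<t}-s\iota\bK^*\one)\big\rangle\\
&=s\big\langle f_t,(\bI+s\bK\bK^*)^{-1}F_{t-1}\big\rangle .
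\end{align*}
In particular $|\mu_t|\le s\|f_t\|\|F_{t-1}\|$, and similarly for $\xi_t'$. For $v\ge0$, we have $\KL(\cN(0,1)\,\|\,\cN(\mu,1+v))\le(\mu^2+v^2)/2$. The conditional relative entropy of step $t$ is thus at most $s^2\omega_t$, where
\[
\omega_t=\|f_t\|^2\big(\|f_t\|^2+\tfrac12\|F_{t-1}\|^2+\tfrac12\|F_{t-1}'\|^2\big)
\]
is known before step $t$ and does not depend on $s$. Put $\Omega=\sum_{t\le N}\omega_t$.

\textbf{Step 2.} We use a stopping argument from the theory of Hellinger processes \cite[Chapter V]{js}. Let $\tau$ be the largest $t\in\{0,\dots,N\}$ with $s^2\sum_{u\le t}\omega_u\le1$. It is a stopping time because $(\omega_t)$ is predictable. Let $W_t$ be the likelihood ratio of $\cT_{\bbP+s\bbP'}$ to $\cT_\bbP$ after $t$ steps, and put $\psi=\E\min(1,s^2\Omega)$. Then $\Pr(\tau<N)\le\psi$, and the chain rule for relative entropy gives
\[
2\,\E(1-\sqrt{W_\tau})=\E(1-\sqrt{W_\tau})^2\le-\E\log W_\tau\le\psi .
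\]
Since $x\le2+(1-x)^2$ for all real $x$,
\[
1-\sqrt{W_N}\le1-\sqrt{W_\tau}+\sqrt{W_\tau}\,\one_{\{\tau<N\}}\le1-\sqrt{W_\tau}+2\cdot\one_{\{\tau<N\}}+(1-\sqrt{W_\tau})^2 .
\]
Taking expectations, $\Hel^2(\cT_\bbP,\cT_{\bbP+s\bbP'})=2\,\E(1-\sqrt{W_N})\le7\psi$.

\textbf{Step 3.} We have $\int_0^\infty\min(1,s^2\Omega)s^{-2}\,ds=2\sqrt\Omega$, and
\[
\sqrt\Omega\le\ell+\tfrac12\max_t\|F_t\|^2+\tfrac12\max_t\|F_t'\|^2 .
\]
By Doob's inequality, each maximum has expectation at most $4\,\E\|F_N\|^2=4(\iota+\E\ell)$.
\end{proof}

We also need the Poincar\'e inequality for a Poisson process $\Xi$ of intensity $\nu$ \cite[Theorem 18.7]{lp}: every square-integrable functional $\Phi$ satisfies
\begin{equation}\label{eq:poincare}
\operatorname{Var}\Phi(\Xi)\le\E\int\big(\Phi(\Xi+\delta_x)-\Phi(\Xi)\big)^2\,d\nu(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:test}(ii)]
Consider an $N$-coordinate test of accuracy $\eps$; necessarily $N\ge1$. The bounds on distances below hold for each value of the seed, and so also after averaging over it.

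\textbf{Step 1.} For the pair \eqref{eq:twopoint}, Lemma~\ref{lem:bounded} and \eqref{eq:pythagoras} give $\TV(\cT_{\bbP,\bbP},\cT_{\bbP,\bbQ})\le C\sqrt N\eps/\eta$. The two rejection probabilities differ by at least $1/3$, so $N\ge c\eta^2/\eps^2$.

\textbf{Step 2.} Let $L<L_\eta$ satisfy $\lambda=L-\log(1/\eps)\ge80$, and construct $\Xi$ with $\eps_0=\eps$. Apply \eqref{eq:poincare} to the square root of the density of $\cT_{\bbP_\Xi}$ at a point $(y,z)$, and integrate over $(y,z)$. This gives
\begin{equation}\label{eq:sum}
\E\,\Hel^2(\cT_{\bbP_\Xi},\cT_{\bbP_{\Xi'}})\le2\kappa\,\E\sum_i\pi_i\int_{e^{-L}}^{\eps}\Hel^2\big(\cT_{\bbP_\Xi},\cT_{\bbP_{\Xi+\delta_{(s,i)}}}\big)\frac{ds}{s^2}.
\end{equation}
Fix $\Xi$, and write $\bbP=\bbP_\Xi$ and $u=s/|R_\Xi|$. Adding the point $(s,i)$ changes $\bbP$ into $\bbP^{u,i}=(\bbP+u\bbP_i)/(1+u)$. The measures $\bbP^{u,i}$ and $\bbP+u\bbP_i$ differ by the factor $1+u$. Using Lemma~\ref{lem:bounded} when $u\le1/2$, the bound $\Hel^2\le2$, and the triangle inequality, we get
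\[
\Hel^2(\cT_\bbP,\cT_{\bbP^{u,i}})\le2\Hel^2(\cT_\bbP,\cT_{\bbP+u\bbP_i})+C\min(1,Nu^2).
\]
Let $\ell_i$ be the energy in Lemma~\ref{lem:spike} for $\bbP'=\bbP_i$. The $f_t$ are orthonormal in $L^2(\bbP)$ and $\oP\le|R_\Xi|\,\bbP$, so
\[
\sum_i\pi_i\ell_i=\sum_t\int f_t^2\,d\oP\le N|R_\Xi| .
\]
All the $\ell_i$ are averaged under the same law $\cT_\bbP$, and $ds/s^2=|R_\Xi|^{-1}du/u^2$. By Lemma~\ref{lem:spike}, the sum over $i$ in \eqref{eq:sum} is therefore at most $C|R_\Xi|^{-1}(1+N|R_\Xi|+\sqrt N)\le CN$. With \eqref{eq:pythagoras}, we obtain
\[
\E\,\TV(\cT_{\bbP_\Xi,\bbP_\Xi},\cT_{\bbP_\Xi,\bbP_{\Xi'}})\le C\sqrt{\kappa N}.
\]

\textbf{Step 3.} On the random pair $(\bbP_\Xi,\bbP_\Xi)$ the test rejects with probability at most $1/3$. On $(\bbP_\Xi,\bbP_{\Xi'})$ it rejects with probability at least $\frac34\cdot\frac23=\frac12$, by Lemma~\ref{lem:far}. Hence $N\ge c/\kappa\ge c\eta\lambda/\eps$. Letting $L\uparrow L_\eta$ gives
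\[
N\ge c\,\frac\eta\eps\,\big(L_\eta-\log(1/\eps)-80\big)_+ ,
\]
a bound which is trivial if no $L$ as in Step 2 exists. The last factor is at least $\Lambda_\eta-80-\log(\eta/\eps)$, and $80+\log(\eta/\eps)\le\eta/\eps$. Combining with Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(ii)]
Fix a projection $\Pi$ of rank at most $N$. Let $\mathcal V\subset L^2(\oP)$ be spanned by its range and the constants, so that $\dim\mathcal V\le N+1$. For $R\in\cK$ and a finite signed measure $\nu\ll\oP$, let $\|\nu\|_R$ be the Hilbert--Schmidt norm of the form $(f,g)\mapsto\int fg\,d\nu$ on $\mathcal V$, equipped with the inner product of $L^2(R)$. This is a Hilbertian seminorm in $\nu$. It decreases when $R$ increases, and $\|\nu\|_{tR}=\|\nu\|_R/t$.

Suppose that $d\bbQ=(1+h)\,d\bbP$ with $|h|\le\theta\le1/2$. Define $\bA$ and $b$ as in the proof of Lemma~\ref{lem:bounded}, using an $L^2(\bbP)$-orthonormal basis of the range of $\Pi$ modulo null functions. Both $\|\bA\|_{\mathrm{HS}}$ and $|b|$ are at most $\|\bbQ-\bbP\|_\bbP$, the latter because $\one$ is a unit vector of $\mathcal V$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
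\begin{equation}\label{eq:hs}
\KL(\Pi_\#\cN_\bbQ\,\|\,\Pi_\#\cN_\bbP)=\tfrac12\big(|b|^2+\trace\bA-\log\det(\bI+\bA)\big)\le\|\bbQ-\bbP\|_\bbP^2\le\theta^2(N+1).
\end{equation}
If $\Lambda_\eta\le200$, the pair \eqref{eq:twopoint} now proves the claim.

Otherwise construct $\Xi,\Xi'$ with $L=L_\eta-1$ and $\eps_0=\eta/128$. Then $\lambda\ge\Lambda_\eta/2\ge80$ and $\kappa\le1/\Lambda_\eta$. Put $R=R_\Xi+R_{\Xi'}$, $w=|R_\Xi|/|R|$ and $\theta=576\eps/\eta\le1/2$, and define
\[
\bbP=R/|R|=w\bbP_\Xi+(1-w)\bbP_{\Xi'},\qquad\bbQ=\bbP+\theta w(1-w)(\bbP_\Xi-\bbP_{\Xi'}).
\]
Both measures lie in $\cC$, and $|d\bbQ/d\bbP-1|\le\theta$. By Lemma~\ref{lem:far}, with probability at least $5/8$ we have $1/3\le w\le2/3$ and $\TV(\bbP,\bbQ)\ge\frac29\theta\eps_0=\eps$.

The signed measures $R_\Xi-|R_\Xi|\bbP$ and $R_{\Xi'}-|R_{\Xi'}|\bbP$ sum to zero, and the first equals $|R|\,w(1-w)(\bbP_\Xi-\bbP_{\Xi'})$. Taking half their difference gives
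\[
\bbQ-\bbP=\frac{\theta}{2|R|}\sum_{(s,i)\in\Xi+\Xi'}\pm\,s(\bbP_i-\bbP),
\]
where the sign records which process the point belongs to. Given $\Xi+\Xi'$, the measures $R$ and $\bbP$ are fixed and the signs are independent and fair. Moreover $R\ge\bbP$, and $R\ge\oP+s\bbP_i$ for each point $(s,i)$. Hence
\[
\E\|\bbQ-\bbP\|_\bbP^2=\frac{\theta^2}4\,\E\sum_{(s,i)}\|s(\bbP_i-\bbP)\|_R^2
\le\frac{\theta^2}2\,\E\sum_{(s,i)}\Big(\|s\bbP_i\|_{\oP+s\bbP_i}^2+s^2(N+1)\Big).
\]
Let $(\alpha_{it})_t$ be the eigenvalues of the form of $\bbP_i$ on $\mathcal V$ relative to $L^2(\oP)$. Then $\sum_i\pi_i\sum_t\alpha_{it}=\dim\mathcal V$, and
\[
\int_0^\infty\|s\bbP_i\|_{\oP+s\bbP_i}^2\,\frac{ds}{s^2}=\sum_t\int_0^\infty\frac{\alpha_{it}^2\,ds}{(1+s\alpha_{it})^2}=\sum_t\alpha_{it}.
\]
Integrating against the intensity of $\Xi+\Xi'$ gives $\E\|\bbQ-\bbP\|_\bbP^2\le2\theta^2\kappa(N+1)$.

The law of $(\bbP,\bbQ)$ does not depend on $\Pi$, so we may average this bound over a random projection. By \eqref{eq:hs}, some realisation with $\TV(\bbP,\bbQ)\ge\eps$ has expected projected relative entropy at most $C\theta^2\kappa N\le CN\eps^2/(\eta^2\Lambda_\eta)$.
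\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $\eta=1/4$ in both theorems. We have $L-\log4\le\Lambda_{1/4}\le L$, and additive terms of order $1/\eps$ are absorbed by $1/\eps^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonadaptive}]
Use random probes as coins, without screening. By Lemma~\ref{lem:probe} and \eqref{eq:sheppard}, Lemma~\ref{lem:coins} applies with $E=D$, $K=J$ and $\alpha=c\eps$. This gives the upper bound. Conversely, the queries of a non-adaptive test of accuracy $\eps$ span the range of a random projection $\Pi$. Comparing the pairs $(\bbP,\bbP)$ and $(\bbP,\bbQ)$ shows that $\E\,\TV(\Pi_\#\cN_\bbP,\Pi_\#\cN_\bbQ)\ge1/3$ whenever $\TV(\bbP,\bbQ)\ge\eps$. Hence $K_N(\cC,\eps)\ge1/9$, and Theorem~\ref{thm:entropy}(ii) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponential}]
(i) Choose $L<L_\eta$ with $16N^2\le\eta e^L$ and apply Lemma~\ref{lem:dual}. Let $\bbP=\oP$ and $\Pi=\Pi^\bbP$. The vectors $(\Pi\m_{\bbP_i},\Pi\bS_{\bbP_i}\Pi,a_i)$ lie in a space of dimension at most $N(N+3)/2+1$. By Carath\'eodory's theorem, their average under $\pi$ equals their average under weights $\pi'$ supported on at most $N(N+3)/2+2\le4N^2$ indices. The measure $\bbQ'=\sum_i\pi_i'\bbP_i$ thus has the same projected embedding as $\bbP$. If $B$ is the union of the $B_i$ over those indices, then $\bbQ'(B)\ge a\ge\eta/2$, while $\bbP(B)\le4N^2e^{-L}\le\eta/4$. So $\bbQ=\frac12(\bbP+\bbQ')$ has the required properties.

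(ii) This is the usual birthday argument. Since $n\ge1$, we may assume that $\eta e^{L_\eta}>10^4$. Take $L<L_\eta$ with $\eta e^L\ge10^4$, apply Lemma~\ref{lem:dual}, and put $K=\lfloor e^L/100\rfloor$, so that $Ka\ge25$. Let $\bbP=K^{-1}\sum_{j\le K}\bbP_{i_j}$ with the $i_j$ drawn independently from $\pi$, and let $\bbQ$ be an independent copy. Put $B=\bigcup_jB_{i_j}$. By Chebyshev's inequality, $\bbP(B)\ge K^{-1}\sum_ja_{i_j}\ge a/2$ except with probability $4/(Ka)\le4/25$. Also $\E\,\bbQ(B)\le Ke^{-L}a\le a/100$, so $\bbQ(B)\le a/4$ except with probability $1/25$. Thus $\TV(\bbP,\bbQ)\ge a/4\ge\eps$ with probability at least $3/4$, and the rejection probabilities on $(\bbP,\bbP)$ and $(\bbP,\bbQ)$ differ by at least $1/6$.

Generate each observation by first picking its index $j$ uniformly. Given that the $2n$ indices are distinct, the observations are independent with law $\oP$ in both cases. The indices fail to be distinct with probability at most $2n^2/K$. Hence $n^2\ge K/12$, and we let $L\uparrow L_\eta$.
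\end{proof}

\end{document}
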